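\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\eps{{\varepsilon}}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Exact Answers from Differentially Private Mechanisms for Multiple Count Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how large the probability $\eta$ of an exactly correct answer can be when many overlapping counts are released under $(\eps,\delta)$-differential privacy. Wrong answers may be arbitrarily wrong, so lower bounds on the variance do not apply. For every workload $A$ of count queries, we prove that $\eta\le\sinh(\eps/2)/\gamma_2(A)$ under pure privacy, where $\gamma_2$ is the factorization norm. An extension to $\delta>0$ is nearly attained by integer-valued, bounded and unbiased noise. We then solve the problem up to universal constants for $T$ cumulative counts. For every $\eps>0$ and $\delta\le\min\{1,\eps^2\}/T$, the optimal $\eta$ is of order
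$$\frac{\min\{1,\eps/\ln T\}}{\sqrt{\max\{1,\ln T-\eps\}}}.$$
In particular, any fixed probability of an exact answer, however small, costs $\eps=\ln T+O(1)$.
\end{abstract}

\section{Introduction}
A statistical agency that perturbs its counts must tell the public how far they can be trusted. One easily understood promise is that each published number equals the true count with a stated probability $\eta$. Sadeghi, Asoodeh and Calmon \cite{sac} designed a mechanism around this promise in the framework of differential privacy (DP) \cite{dmns}. Their noise is integer-valued, bounded and unbiased, and it vanishes with probability $\eta$, for instance $0.5$ or $0.8$. They treat one count, and they close by asking what happens to privacy when their mechanism is used repeatedly.

A census table contains many overlapping counts, and the agency is free to correlate their noises. We therefore keep the promise and allow any mechanism. How much privacy must be given up so that \emph{each} count in a table is exactly right with probability $\eta$?

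For one count, the probability of error is well understood. Under pure DP it is minimized by the geometric mechanism \cite{grs}, whose noise vanishes with probability $\tanh(\eps/2)$. Versions with constraints on the output appear in \cite{cks,rv}, and anti-concentration inequalities for scalar private noise appear in \cite{ar}.

For many counts, attention has gone to the size of the error. Factorization mechanisms \cite{li} are nearly optimal in mean squared error on large datasets under approximate DP \cite{ntz,enu}. For cumulative counts, the standard method is the binary tree mechanism \cite{dnpr,css}. Tight lower bounds for this workload were found only recently \cite{bdl,hl}, including the order $\log^3T$ for the mean squared error of $T$ counts under pure DP \cite{hl}. A lower bound on the mean squared or maximum error does not limit $\eta$, because a mechanism could be exact half of the time and far off otherwise. Some reconstruction attacks do tolerate wild answers \cite{de}, but they use specially chosen queries and need a majority of accurate answers.

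We prove two results that hold for all mechanisms and for small $\eta$. The first concerns an arbitrary workload $A$. Theorem~\ref{thm:general} states that
$$\gamma_2(A)\,\big(\eta-\sqrt{\eta\delta}\big)\le\sinh(\eps/2)+\sqrt\delta,$$
with no dependence on the number of queries or cells. The proof rests on the fact that one individual changes each count by $0$ or $1$. Because of this, the mean of a thresholded answer still responds linearly to that individual, and the slope is $\eta$.

The second and main result, Theorem~\ref{thm:main}, determines the optimal $\eta$ for cumulative counts at every privacy level. It is of order $\eps/\ln^{3/2}T$ up to $\eps=\frac12\ln T$, and of order $(\ln T-\eps)^{-1/2}$ from there up to $\eps=\ln T-1$. It passes from near $0$ to near $1$ in a window of constant width around $\eps=\ln T$. This is also the budget at which independent noise on the cells leaves the whole histogram unchanged with constant probability. Thus, for a fixed $\eta$, correlating the noises can save only an additive constant in $\eps$. The proof constructs an attacker who finds the cell of an added individual with probability $e^{-O(1/\eta^2)}$, whatever the value of $T$.

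Notation: We write $[N]=\{1,\dots,N\}$. The letters $c,C$ denote positive universal constants that may change from line to line. We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ if also $v\lesssim u$.

\section{Problem Formulation}
A dataset is a histogram $x\in\Z_{\ge0}^d$ over $d$ cells. A workload is a matrix $A\in\{0,1\}^{k\times d}$ with no zero row, and its columns are $a^1,\dots,a^d$. A mechanism releases $M(x)=Ax+Z\in\Z^k$, where the law of $Z$ may depend on $x$. As in the explicit solution of \cite{sac}, accuracy is required only for large counts, that is, whenever all $x_j\ge n_0$ for some $n_0$ chosen by the designer. The three requirements of \cite{sac} become the following.
\begin{enumerate}
\item[\textbf{P1.}] There is $D$ such that $|Z_i|\le D$ for all $i$ with probability one. The outputs are then non-negative if $n_0\ge D$.
\item[\textbf{P2.}] $\Pr(Z_i=0)\ge\eta$ for all $i$.
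\item[\textbf{P3.}] $\E Z_i=0$ for all $i$.
\end{enumerate}
Our impossibility results use only P2. For $\delta>0$, our mechanisms satisfy all three properties. In \cite{sac}, P2 is an equality. Given data-independent noise satisfying P1--P3, equality can be arranged by adding $\pm(D+1)$, with a uniform sign, to answer $i$ with a suitable probability. This is post-processing, and it replaces $D$ by $2D+1$.

The factorization norm of a real matrix is
$$\gamma_2(A)\doteq\min\Big\{\max_i\|u_i\|\,\max_j\|v_j\| : A_{ij}=\langle u_i,v_j\rangle\text{ for all }i,j\Big\},$$
where the vectors lie in any Hilbert space. It is a norm, and tensoring the vectors shows that it is submultiplicative under entrywise products.

\begin{example}\label{ex:subsets}
Let the rows of $A$ be the indicators of all non-empty subsets of $[d]$, and take an optimal factorization with $\max_j\|v_j\|=1$. Every sign vector $\xi\in\{\pm1\}^d$ is a difference of two rows or is plus or minus a row. Hence $\xi_j=\langle u,v_j\rangle$ for some $\|u\|\le2\gamma_2(A)$, and $d\le2\gamma_2(A)\|\sum_j\xi_jv_j\|$. Averaging over $\xi$ gives $\gamma_2(A)\ge\sqrt d/2$.
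\end{example}

\begin{example}
The \emph{cumulative workload} $A_T$, with $T\ge2$, has $k=d=T$ and $a^j_i=\one\{i\ge j\}$. Query $i$ counts the individuals whose age, income or arrival time is at most $i$.
\end{example}

\subsection{Privacy Conditions on the Noise}
\begin{definition}
A mechanism is $(\eps,\delta)$-DP if $\Pr(M(x)\in S)\le e^\eps\Pr(M(x')\in S)+\delta$ for all sets $S$ and all $x,x'$ with $\|x-x'\|_1=1$. We denote by $\eta^*(A,\eps,\delta)$ the supremum of the $\eta$ for which an $(\eps,\delta)$-DP mechanism satisfies P2.
\end{definition}

Call a random vector $Z\in\Z^k$ an \emph{$(\eps,\delta)$-noise} for $A$ if
$$\Pr(Z\pm a^j\in S)\le e^\eps\Pr(Z\in S)+\delta$$
for all $j$, all $S$ and both signs. Translating $S$ gives the same inequality with $Z$ and $Z\pm a^j$ interchanged. Iterating gives, for $m\ge1$,
\begin{equation}\label{eq:group}
\Pr(Z\pm ma^j\in S)\le e^{m\eps}\Pr(Z\in S)+\delta_m,\qquad\delta_m\doteq m\delta e^{(m-1)\eps}.
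\end{equation}
The next lemma is a version of the reduction to data-independent noise in \cite{bdkt}.

\begin{lemma}\label{lem:additive}
Let $M$ be $(\eps,\delta)$-DP, and let $X$ be uniform on $Q=\{n_0,\dots,n_0+N-1\}^d$. Then $Z=M(X)-AX$ is an $(\eps,\delta+1/N)$-noise. If $M$ satisfies P2, then so does $Z$.
\end{lemma}
\begin{proof}
The probability $\Pr(Z\pm a^j\in S)$ is the average over $x\in Q$ of $\Pr(M(x)-Ax'\in S)$, where $x'=x\mp e_j$. If $x'\in Q$, this term is at most $e^\eps\Pr(M(x')-Ax'\in S)+\delta$. The remaining $x$ form a fraction $1/N$ of $Q$. The last claim follows by averaging P2.
\end{proof}

\section{Bounds for General Workloads}
\subsection{Upper Bound on $\eta^*$}
The following argument applies the idea of the Chapman--Robbins inequality \cite{cr} to thresholded answers. For $\delta>0$ an error term appears. It is an entrywise product of $A$ with a matrix of small norm, so it can be absorbed.

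\begin{theorem}\label{thm:general}
For every workload $A$ and all $\eps,\delta\ge0$, the value $\eta=\eta^*(A,\eps,\delta)$ satisfies
\begin{equation}\label{eq:general}
\gamma_2(A)\,\big(\eta-\sqrt{\eta\delta}\big)\le\sinh(\eps/2)+\sqrt\delta .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:additive} and continuity, it suffices to prove \eqref{eq:general} for an $(\eps,\delta)$-noise with $\eta_i\doteq\Pr(Z_i=0)\ge\eta>0$ for all $i$. Let $P$ be its mass function and put $F_j(z)\doteq\min\{P(z),e^\eps P(z+a^j)\}$. Both $F_j(z)$ and $F_j(z-a^j)$ vanish when $P(z)=0$. On the support of $P$, define
$$B_j(z)\doteq1-\frac{F_j(z)}{P(z)}\in[0,1],\qquad L_j(z)\doteq\frac{F_j(z-a^j)}{P(z)}\in[0,e^\eps].$$
Expectations, norms and inner products below are taken in $L^2(P)$. We have $\E L_j\le1$, and privacy gives
$$\E B_j=\sum_z\big(P(z)-e^\eps P(z+a^j)\big)_+\le\delta,\qquad
\E(1-e^\eps L_j)_+=\sum_z\big(P(z)-e^\eps P(z-a^j)\big)_+\le\delta.$$
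In particular $\|B_j\|\le\sqrt\delta$. For $L\in[0,e^\eps]$,
$$(L-1)^2=4\sinh^2(\eps/2)\,L+(e^\eps-L)(e^{-\eps}-L)\le4\sinh^2(\eps/2)\,L+(1-e^\eps L)_+ .$$
Therefore $s_j\doteq L_j-1+B_j$ satisfies $\|s_j\|\le2\sinh(\eps/2)+2\sqrt\delta$.

Let $g_i(z)\doteq\one\{z_i\ge1\}-\frac12$ and $w_i(z)\doteq\one\{z_i=0\}$. Since $A_{ij}\in\{0,1\}$,
$$g_i(z+a^j)-g_i(z)=A_{ij}w_i(z).$$
Multiply by $F_j(z)$ and sum over $z$. The left side becomes $\sum_zg_i(z)\big(F_j(z-a^j)-F_j(z)\big)=\langle g_i,s_j\rangle$, and the right side becomes $A_{ij}(\eta_i-\langle w_i,B_j\rangle)$. Hence
$$A_{ij}=\langle g_i/\eta_i,\,s_j\rangle+A_{ij}\,\langle w_i/\eta_i,\,B_j\rangle .$$
Since $\|g_i\|=\frac12$ and $\|w_i\|=\sqrt{\eta_i}$, the triangle inequality and submultiplicativity give
$$\gamma_2(A)\le\frac{\sinh(\eps/2)+\sqrt\delta}{\eta}+\gamma_2(A)\sqrt{\delta/\eta}.$$
This rearranges to \eqref{eq:general}.
\end{proof}

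The theorem restricts $\gamma_2(A)$ as soon as $\eta>\delta$. No restriction is possible at $\eta=\delta$, since one may publish the true table with probability $\delta$ and a fixed table otherwise.

\subsection{Achievability}
\begin{proposition}\label{prop:gauss}
For $\eps,\delta\in(0,1)$, there is an $(\eps,\delta)$-DP mechanism satisfying P1--P3 with $\eta=\eps/\big(6\gamma_2(A)\sqrt{\ln(3/\delta)}\big)$. Consequently, if also $\delta\le\eps^2$,
\begin{equation}\label{eq:sandwich}
\frac{\eps}{6\gamma_2(A)\sqrt{\ln(3/\delta)}}\le\eta^*(A,\eps,\delta)\le\max\Big\{4\delta,\frac{4\eps}{\gamma_2(A)}\Big\}.
\end{equation}
\end{proposition}
\begin{proof}
We round the factorization mechanism. Take $\|v_j\|\le1$ and $\|u_i\|\le\gamma\doteq\gamma_2(A)$, and let $G\sim\mathcal N(0,\sigma^2I)$ with $\sigma=2\sqrt{\ln(3/\delta)}/\eps$. Releasing $\sum_jx_jv_j+G$ is $(\eps,\delta/2)$-DP, by the standard guarantee for the Gaussian mechanism \cite[Theorem A.1]{dr}. Taking inner products with the $u_i$ and rounding yields $Ax+Z$, where $Z_i$ is the integer nearest to $\langle u_i,G\rangle$. This noise is symmetric. Since $\sigma\gamma\ge2$,
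$$\Pr(Z_i=0)\ge\Pr\big(|\mathcal N(0,1)|<1/(2\sigma\gamma)\big)\ge1/(3\sigma\gamma).$$
Choose $D$ with $\Pr(\|Z\|_\infty>D)\le\delta/(2+2e^\eps)$, and replace $Z$ by $0$ on that event. This gives P1, preserves P2 and P3, and adds at most $\delta/2$ to the privacy parameter.

For the upper bound, $\eta\ge4\delta$ implies $\eta-\sqrt{\eta\delta}\ge\eta/2$, while the right side of \eqref{eq:general} is at most $2\eps$.
\end{proof}

Our other constructions use \emph{geometric noise with parameter $\eps_0$}, whose mass at $z\in\Z$ is proportional to $e^{-\eps_0|z|}$. It makes one count $(\eps_0,0)$-DP. Its variance is $1/(2\sinh^2(\eps_0/2))$, which is at most $2/\eps_0^2$, and at most $6e^{-\eps_0}$ when $\eps_0\ge1$. A sum $W$ of independent, symmetric, log-concave integer variables is symmetric and log-concave, so its largest atom is at $0$. If its variance is at most $\sigma^2$, Chebyshev's inequality on $[-2\sigma,2\sigma]$ gives
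\begin{equation}\label{eq:atom}
\Pr(W=0)\ge\frac{3}{4(4\sigma+1)} .
\end{equation}

\begin{remark}\label{rem:tight}
In Example~\ref{ex:subsets}, add geometric noise with parameter $\eps$ to each cell. By \eqref{eq:atom}, this gives $\eta\gtrsim\min\{1,\sinh(\eps/2)/\gamma_2(A)\}$. So for $\delta=0$, Theorem~\ref{thm:general} is sharp up to a universal constant on this workload, for every $\eps$ and $d$.
\end{remark}

\section{Solution for Cumulative Counts}
In this section, we put
$$\Lambda\doteq\ln T,\qquad\Delta\doteq\max\{1,\Lambda-\eps\},\qquad\psi(T,\eps)\doteq\frac{\min\{1,\eps/\Lambda\}}{\sqrt\Delta},$$
and show that $\eta^*(A_T,\eps,\delta)\asymp\psi(T,\eps)$ for small $\delta$.

An individual added to cell $j$ raises all answers from position $j$ onward. We first describe a procedure that locates such a change. We then show that it succeeds too often if $\eta$ is large, and finally we construct a matching mechanism.

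\subsection{Locating a Change Point}
Let $f,g:\Z\to\{0,1\}$ vanish outside $[T]$, and let $j\in[T]$. The procedure sees only the sequence
\begin{equation}\label{eq:obs}
o(i)\doteq\begin{cases}f(i),&i<j,\\ g(i),&i\ge j.\end{cases}
\end{equation}
Let $h\doteq\lceil\log_2T\rceil$ and fix an offset $\omega\in[2^h]$. For $0\le t\le h$, a \emph{block of level $t$} is an integer interval $[\omega+r2^t,\omega+(r+1)2^t)$ with $r\in\Z$. For a block $I$, we denote its left and right neighbors by $I^-$ and $I^+$, and the average of $f$ over it by $f_I$. We write $3I$, $5I$ and $7I$ for the unions of $3$, $5$ and $7$ consecutive blocks centered at $I$. The level-$t$ block containing $j$ is $I_t$.

The procedure follows an edge from coarse scales to fine ones, as in wavelet singularity detection \cite{mh}. Measurements of the noise on a dyadic tree also appear in the lower bounds of \cite{bdl}. Our procedure may skip levels, which lets it pass through scales at which the noise hides the edge.

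\begin{definition}[Locator]
Give a block $I$ the weight $w(I)\doteq(o_{I^+}-o_{I^-})^2$ if its level is positive, and $w(I)\doteq1$ if its level is $0$. Start at the level-$h$ block containing $1$. From a block $I$ of level $t\ge1$, move to a block $I'\subset5I$ of any level $u<t$, with probability proportional to $16^uw(I')$. On reaching a block $\{i\}$ of level $0$, output a uniform element of $\{i-1,i,i+1\}$.
\end{definition}

To analyze the locator, define the roughness of a block $I$ of level $t\ge1$ by
$$v(I)\doteq|f_{I^+}-f_I|+|f_I-f_{I^-}|+|g_{I^+}-g_I|+|g_I-g_{I^-}|,$$
and accumulate it over nearby smaller blocks:
$$V(I)\doteq\sum_{u=1}^t16^{u-t}\sum_{I'\subset7I\text{ of level }u}v(I')^2 .$$
Neither quantity depends on $j$.

\begin{lemma}\label{lem:locator}
Let $d_t\doteq|g_{I_t}-f_{I_t}|$, and suppose that $d_t\ge2^{-t-1}$ for $0\le t<h$. Then, for a universal constant $c_0>0$, the locator outputs $j$ with probability at least
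$$c_0\prod_{t=0}^{h-1}\Big(1+\frac{32\,V(I_{t+1})}{d_t^2}\Big)^{-1}.$$
\end{lemma}
\begin{proof}
Call a block $I$ \emph{true} if $j\in3I$, and \emph{false} otherwise. The true blocks of level $t$ are $I_t^-$, $I_t$ and $I_t^+$. The starting block is true because $T\le2^h$. Put
$$r_t\doteq16^t\big(w(I_t^-)+w(I_t)+w(I_t^+)\big),\qquad R_t\doteq\sum_{u<t}r_u,$$
and, for $t\ge1$, put $F_t\doteq16^tV(I_t)+5\cdot2^t$.

Suppose the locator is at a true block $I$ of level $t\ge1$. Then $3I_t\subset5I\subset7I_t$, so all true blocks of lower levels are available. If $I'$ is false and has positive level, then $o$ agrees with $f$ throughout $3I'$ or with $g$ throughout $3I'$, so $w(I')\le v(I')^2$. Hence the available false blocks contribute at most $F_t$ to the normalizing sum, and the true ones contribute $R_t$.

Define $S_0\doteq1$ and
$$S_t\doteq\frac{\sum_{u<t}r_uS_u}{R_t+F_t},\qquad t\ge1 .$$
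By induction, a locator at any true block of level $t$ ends at a true block of level $0$ with probability at least $S_t$. It therefore outputs $j$ with probability at least $S_h/3$.

For $t\ge1$ we have $\sum_{u\le t}r_uS_u=(R_{t+1}+F_t)S_t$, and so
$$\frac{S_t}{S_{t+1}}=\frac{R_{t+1}+F_{t+1}}{R_{t+1}+F_t}\le1+\frac{F_{t+1}}{r_t+F_t}.$$
Since $o=f$ on $I_t^-$ and $o=g$ on $I_t^+$, we have $d_t\le\sqrt{w(I_t)}+v(I_t)$. It follows that
$$r_t+F_t\ge16^t\big(w(I_t)+v(I_t)^2\big)\ge16^td_t^2/2 .$$
For $t=0$ we have $S_0/S_1=1+F_1/r_0$, with $r_0=3\ge d_0^2/2$. In all cases, using $d_t\ge2^{-t-1}$,
$$\frac{S_t}{S_{t+1}}\le1+\frac{2F_{t+1}}{16^td_t^2}\le\Big(1+\frac{32\,V(I_{t+1})}{d_t^2}\Big)\big(1+80\cdot2^{-t}\big).$$
Multiplying over $t$ proves the lemma with $c_0=\frac13\prod_{t\ge0}(1+80\cdot2^{-t})^{-1}$.
\end{proof}

Next we show that a binary sequence cannot be rough at many scales. Let $\phi(n)\doteq n\sqrt{\ln(5T/n)}$, with $\phi(0)=0$. This function is increasing and concave on $[0,T]$.

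\begin{lemma}\label{lem:rough}
Let $f$ and $g$ have $n_f$ and $n_g$ ones, and let $\omega$ be uniform. With sums over all blocks of levels $1,\dots,h$,
\begin{align}
\E_\omega\sum_I|I|\,V(I)&\le512\,T,\label{eq:l2}\\
\E_\omega\sum_I|I|\sqrt{V(I)}&\le80\sqrt h\,\big(\phi(n_f)+\phi(n_g)\big).\label{eq:l1}
\end{align}
\end{lemma}
\begin{proof}
A block $I'$ of level $u$ lies in $7I$ for exactly seven blocks $I$ of each level $t\ge u$. Summing geometric series, and using subadditivity of the square root in the second case, gives
\begin{equation}\label{eq:Vv}
\sum_I|I|V(I)\le8\sum_I|I|v(I)^2,\qquad\sum_I|I|\sqrt{V(I)}\le14\sum_I|I|v(I).
\end{equation}
Let $f_t(i)$ be the average of $f$ over $[i,i+2^t)$. For given $t$ and $i$, abbreviate $y=f_t(i)$ and $y'=f_t(i+2^t)$, so that $(y+y')/2=f_{t+1}(i)$. Each $i$ is the left end of a level-$t$ block with probability $2^{-t}$. Hence, for $q=1,2$,
$$\E_\omega\sum_I|I|\,|f_{I^+}-f_I|^q=\sum_{t=1}^h\sum_{i\in\Z}|y-y'|^q .$$

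For $q=2$, we have $\sum_i(y-y')^2=4\sum_if_t(i)^2-4\sum_if_{t+1}(i)^2$, so the double sum is at most $4T$. The same holds for $g$. Now $v(I)^2$ is at most four times the sum of the squares of its four terms, and each difference occurs in two blocks. Thus $\E_\omega\sum_I|I|v(I)^2\le64T$, and \eqref{eq:l2} follows from \eqref{eq:Vv}.

For $q=1$, let $\Phi(y)=y\ln y$. With the convention $0/0=0$, Pinsker's inequality gives
$$\frac{(y-y')^2}{y+y'}\le2\Big(\Phi(y)+\Phi(y')-2\Phi\big(\tfrac{y+y'}2\big)\Big).$$
Sum over $i$ and over $0\le t\le h$. The right side telescopes to $-4\sum_i\Phi(f_{h+1}(i))$, because $\Phi(f_0)=0$. The function $f_{h+1}$ has sum $n_f$ and is supported on at most $5T$ points, so this is at most $4n_f\ln(5T/n_f)$. Also $\sum_{t=1}^h\sum_i(y+y')=2hn_f$. By Cauchy--Schwarz,
$$\sum_{t=1}^h\sum_i|y-y'|\le\sqrt{8h}\,\phi(n_f).$$
Thus $\E_\omega\sum_I|I|v(I)\le2\sqrt{8h}\,(\phi(n_f)+\phi(n_g))$, and \eqref{eq:l1} follows from \eqref{eq:Vv}.
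\end{proof}

\subsection{Upper Bounds on $\eta^*$}
Let $Z$ be an $(\eps,\delta)$-noise for $A_T$. Let $J\in[T]$ and $\omega\in[2^h]$ be uniform, with $Z,J,\omega$ independent. From now on, $I_t$ is the level-$t$ block containing $J$. Define
$$p(z)\doteq\Pr(Z_J=z),\qquad\kappa\doteq p(0).$$
Under P2 we have $\kappa\ge\eta$, and we may assume $\kappa>0$. Call $i\in[T]$ a \emph{hit} if $Z_i=0$, and let $b:\Z\to\{0,1\}$ be the indicator of the hits. We write $\Pr_0$ and $\E_0$ for probability and expectation given that $J$ is a hit.

We use two observations. First, a block $I$ contains $|I|\,b_I$ hits. So for any non-negative function $H$ of blocks, which may also depend on $Z$ and $\omega$,
\begin{equation}\label{eq:bias}
\E_0\sum_{t=0}^{h-1}\frac{H(I_{t+1})}{b_{I_t}}\le\frac1{\kappa T}\,\E\sum_I|I|\,H(I),
\end{equation}
where the last sum runs over levels $1,\dots,h$.

Second, privacy limits every locator, by a packing argument in the style of \cite{ht}. Let $\pi(\cdot\,|\,y,\omega)$ be a probability distribution on $\Z$ for each $y\in\Z^T$ and each $\omega$, and let $\tau>0$. At most $1/\tau$ values of $j$ have $\pi(j\,|\,y,\omega)\ge\tau$, so $\Pr(\pi(J\,|\,Z,\omega)\ge\tau)\le1/(\tau T)$. Applying \eqref{eq:group} for each value of $(J,\omega)$ gives
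\begin{equation}\label{eq:pack}
\Pr\big(\pi(J\,|\,Z+ma^J,\omega)\ge\tau\big)\le\frac{e^{m\eps}}{\tau T}+\delta_m .
\end{equation}

\begin{lemma}\label{lem:one}
If $\kappa\ge4\delta$, then $\eps\ge\Lambda-C/\kappa^2$.
\end{lemma}
\begin{proof}
Given $y=Z+a^J$, run the locator on the sequence $o(i)=\one\{y_i\ge1\}$, extended by zero outside $[T]$. It has the form \eqref{eq:obs} with $f(i)=\one\{Z_i\ge1\}$ and $g(i)=\one\{Z_i\ge0\}$. Here $g-f=b$, so $d_t=b_{I_t}$. This is at least $2^{-t}$ when $J$ is a hit.

Among the blocks that meet $[T]$ and have $b_I<\kappa/16$, the maximal ones are disjoint and have total length at most $2^{h+1}<4T$. They contain at most $\kappa T/4$ hits. Hence, with $\Pr_0$-probability at least $3/4$, we have $b_{I_t}\ge\kappa/16$ for all $t$.

By \eqref{eq:bias}, \eqref{eq:l2} and Markov's inequality, $\sum_tV(I_{t+1})/b_{I_t}\le2048/\kappa$ with $\Pr_0$-probability at least $3/4$. When both events occur,
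$$\sum_t\frac{32\,V(I_{t+1})}{d_t^2}\le\frac{2^{20}}{\kappa^2}.$$
By Lemma~\ref{lem:locator}, the locator then outputs $J$ with probability at least $\tau=c_0\exp(-2^{20}/\kappa^2)$. So the left side of \eqref{eq:pack}, with $m=1$, is at least $\kappa/2$. Since $\delta\le\kappa/4$, we obtain $e^\eps\ge\kappa\tau T/4$, which proves the lemma.
\end{proof}

This already determines the price of a fixed $\eta$.

\begin{theorem}\label{thm:threshold}
If an $(\eps,\delta)$-DP mechanism for $A_T$ satisfies P2 with $\eta>4\delta$, then
$$\eps\ge\ln T-C/\eta^2 .$$
Conversely, for $\eta<1$, P2 can be met with $\delta=0$ and $\eps=\ln T+\ln\frac2{1-\eta}$.
\end{theorem}
\begin{proof}
The first claim follows from Lemmas~\ref{lem:additive} and~\ref{lem:one}, with $N$ large. For the second, add geometric noise with parameter $\eps$ to each cell. All $T$ noises vanish with probability at least $1-2Te^{-\eps}$.
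\end{proof}

For small $\eps$, we want to apply Lemma~\ref{lem:one} to a group of $m\approx\Lambda/\eps$ individuals and a window of $m$ noise values. This gains a factor $m$ only if the atoms next to $0$ are comparable to $p(0)$. Group privacy alone allows them to be smaller by a power of $T$. The next lemma excludes this, because an isolated peak would itself reveal the change point.

\begin{lemma}\label{lem:peak}
Let $m\ge1$. If $p(-m)\le\kappa/8$ and $\delta_m\le\kappa/4$, then
$$m\eps\ge\ln(\kappa T)-C\sqrt{h\ln(5/\kappa)} .$$
\end{lemma}
\begin{proof}
Given $y=Z+ma^J$, run the locator on $o(i)=\one\{y_i=0\}$, again extended by zero. Now $f=b$ and $g(i)=\one\{Z_i=-m\}$, so $\E n_f=\kappa T$ and $\E n_g\le\kappa T/8$.

The maximal blocks with $g_I>b_I/2$ are disjoint, so they contain at most $2n_g$ hits. Hence, with $\Pr_0$-probability at least $3/4$, we have $d_t\ge b_{I_t}/2\ge2^{-t-1}$ for all $t$. On this event, the inequality $\ln(1+s^2)\le s$ for $s\ge0$ gives
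$$\sum_t\ln\Big(1+\frac{32\,V(I_{t+1})}{d_t^2}\Big)\le12\sum_t\frac{\sqrt{V(I_{t+1})}}{b_{I_t}} .$$
By \eqref{eq:bias}, \eqref{eq:l1} and Jensen's inequality, the last sum has $\E_0$-expectation at most
$$160\sqrt h\,\frac{\phi(\kappa T)}{\kappa T}=160\sqrt{h\ln(5/\kappa)} .$$
It is at most four times this value with $\Pr_0$-probability at least $3/4$. By Lemma~\ref{lem:locator}, the left side of \eqref{eq:pack} is therefore at least $\kappa/2$ for $\tau=c_0\exp\big(-C\sqrt{h\ln(5/\kappa)}\big)$. Thus $e^{m\eps}\ge\kappa\tau T/4$.
\end{proof}

\begin{proposition}\label{prop:upper}
If $\eps>0$ and $\delta\le2\min\{1,\eps^2\}/T$, then $\kappa\lesssim\psi(T,\eps)$.
\end{proposition}
\begin{proof}
For $m\ge1$, let $Z^{(m)}\doteq\lceil Z/m\rceil$, taken coordinatewise. Since $\lceil(Z\pm ma^j)/m\rceil=Z^{(m)}\pm a^j$, inequality \eqref{eq:group} shows that $Z^{(m)}$ is an $(m\eps,\delta_m)$-noise. Its average probability of a hit is
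$$\kappa^{(m)}=\sum_{r=0}^{m-1}p(-r).$$
The first two cases below use only $\delta\le3/T$.

\emph{Case 1: $\eps\ge\max\{1/2,\Lambda/4\}$.} Either $\kappa<4\delta\le12/T$, or Lemma~\ref{lem:one} gives $\kappa^2(\Lambda-\eps)\le C$. As also $\kappa\le1$, both alternatives imply $\kappa\lesssim\Delta^{-1/2}\lesssim\psi$.

\emph{Case 2: $1/2\le\eps<\Lambda/4$.} Here $\psi\ge\eps\Lambda^{-3/2}$. We may assume that $\kappa\ge\Lambda^{-2}$ and that $T$ exceeds a universal constant, since the claim is immediate otherwise. Let $m=\lfloor\Lambda/(4\eps)\rfloor$, so that $\Lambda/(8\eps)\le m\le\Lambda/2$. For $1\le r\le m$ and large $T$,
$$\delta_r\le2\Lambda T^{-3/4}\le\kappa/4,\qquad r\eps\le\Lambda/4<\ln(\kappa T)-C\sqrt{h\ln(5/\kappa)} .$$
Lemma~\ref{lem:peak} therefore forces $p(-r)>\kappa/8$ for these $r$, and so $\kappa^{(m)}\ge m\kappa/8$. Moreover $\kappa^{(m)}\ge\kappa\ge4\delta_m$. Applying Lemma~\ref{lem:one} to $Z^{(m)}$ gives $\kappa^{(m)}\lesssim\Lambda^{-1/2}$. Hence $\kappa\lesssim\eps\Lambda^{-3/2}$.

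\emph{Case 3: $\eps<1/2$.} Let $m=\lfloor1/\eps\rfloor$. Then $1/2<m\eps\le1$ and $\delta_m\le6\eps/T\le3/T$. The previous cases apply to $Z^{(m)}$ and give $\kappa^{(m)}\lesssim\Lambda^{-3/2}$. The column $a^1$ is the all-ones vector, so \eqref{eq:group} gives $\kappa\le e\,p(-r)+\delta_m$ for $0\le r<m$. Averaging over $r$ yields
$$\kappa\le\frac{e\,\kappa^{(m)}}m+\frac{6\eps}T\lesssim\eps\Lambda^{-3/2}\lesssim\psi .$$
This covers all $\eps>0$.
\end{proof}

\subsection{Achievability of the Upper Bounds}
Recall the binary tree mechanism \cite{dnpr,css} for $n$ cells and budget $\eps_0$. With $\ell=1+\lfloor\log_2n\rfloor$, it adds independent geometric noise with parameter $\eps_0/\ell$ to the count of each dyadic interval in $[n]$. Each cell lies in at most $\ell$ such intervals, and each prefix is a disjoint union of at most $\ell$ of them. The mechanism is thus $(\eps_0,0)$-DP, and each answer has variance at most $2\ell^3/\eps_0^2$. When $\eps$ is close to $\Lambda$, we use the tree only at the coarsest scales.

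\begin{proposition}\label{prop:lower}
For all $\eps>0$ and $\delta\ge0$, there is an $(\eps,\delta)$-DP mechanism for $A_T$ with data-independent noise that satisfies P2 with $\eta\ge c\,\psi(T,\eps)$, and P3. If $\delta>0$, it also satisfies P1.
\end{proposition}
\begin{proof}
Since $\psi\le1$, by \eqref{eq:atom} it suffices to make each error a sum of independent geometric noises of total variance $O(\psi^{-2})$.

If $\Delta>\Lambda/3$, use the tree with budget $\eps$. Here $\ell\le3\Lambda$, so the variance is at most $54\Lambda^3/\eps^2\le162\,\psi^{-2}$.

If $\Delta\le\Lambda/3$, let $\eps_1\doteq\Lambda-2\Delta\ge1$. Divide the cells into consecutive groups of size $\lceil e^{\eps_1}\rceil$. There are at most $e^{2\Delta}$ full groups. Run the tree on their totals with budget $\Delta$, and separately release every cell with geometric noise of parameter $\eps_1$. The total budget is $\Lambda-\Delta\le\eps$. Answer each query from a prefix of full groups and fewer than $e^{\eps_1}$ further cells. The tree has $\ell\le4\Delta$ levels, so the variance is at most $128\Delta+6\le134\,\psi^{-2}$.

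If $\delta>0$, condition every geometric noise on $[-D_0,D_0]$. A noise with parameter $\eps_0$ then makes its count $(\eps_0,e^{-\eps_0D_0})$-DP. It stays symmetric and log-concave, and its variance does not increase. For large $D_0$, basic composition gives $(\eps,\delta)$-DP, and P1 holds.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For all $T\ge2$, $\eps>0$ and $0\le\delta\le\min\{1,\eps^2\}/T$,
$$\eta^*(A_T,\eps,\delta)\asymp\frac{\min\{1,\eps/\ln T\}}{\sqrt{\max\{1,\ln T-\eps\}}},$$
with universal constants. For $\delta>0$, the same holds when P1 and P3 are also required.
\end{theorem}
\begin{proof}
For the upper bound, apply Lemma~\ref{lem:additive} with $N=\lceil T/\min\{1,\eps^2\}\rceil$, followed by Proposition~\ref{prop:upper}. The lower bound is Proposition~\ref{prop:lower}.
\end{proof}

\begin{remark}
Subtracting an integer from all coordinates of a noise does not affect its privacy. Proposition~\ref{prop:upper} therefore bounds every atom $p(z)$ by $C\psi$. Under the hypotheses of Theorem~\ref{thm:main}, for every mechanism and every integer $r\ge0$, there are a dataset and a query with
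$$\Pr(|Z_i|\le r)\le C(2r+1)\,\psi(T,\eps).$$
For fixed $\eps\le1$ and large $T$, this implies a worst-case mean squared error of order at least $\log^3T$, the rate established in \cite{hl}. It also shows that an error of order $\log^{3/2}T$ occurs with probability $0.99$, so it cannot be confined to rare outputs.
\end{remark}

\section{Numerical Results}
We evaluate Theorem~\ref{thm:general} at the values $\eta=0.5$ and $\eta=0.8$ used in \cite{sac}. The workload is that of Example~\ref{ex:subsets}, in which a user may request the total of any set of cells. For $\delta=0$, every mechanism needs $\eps\ge2\operatorname{arsinh}(\eta\sqrt d/2)$. Independent geometric noise on the cells suffices once $\tanh^d(\eps/2)\ge\eta$. The table lists both values, rounded outward.

\begin{center}
\begin{tabular}{c|cc|cc}
&\multicolumn{2}{c|}{$\eta=0.5$}&\multicolumn{2}{c}{$\eta=0.8$}\\
$d$&necessary $\eps$&sufficient $\eps$&necessary $\eps$&sufficient $\eps$\\\hline
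$10^2$&3.2&5.7&4.1&6.8\\
$10^4$&7.8&10.3&8.7&11.5\\
$10^6$&12.4&14.9&13.3&16.1
\end{tabular}
\end{center}

For one count, $\eps=1.1$ and $\eps=2.2$ suffice for these two values of $\eta$. With many cells the cost grows like $\ln d$, and in each case shown no mechanism saves more than $2.8$ in $\eps$ over independent noise. Theorem~\ref{thm:threshold} gives the same growth for cumulative counts alone. Its constant, like those in Theorem~\ref{thm:main}, has not been optimized and is too large for numerical use.

\section{Conclusion}
We studied the probability that each of many private counts is exactly right. For every workload it is limited by the factorization norm, however large the wrong answers may be. For cumulative counts we determined it up to universal constants at every $\eps$, for small $\delta$, and found a threshold of constant width at $\eps=\ln T$. When $\delta>0$, requiring bounded and unbiased noise changes this answer by at most a constant factor.

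Two questions remain. The bounds in \eqref{eq:sandwich} differ by a factor of order $\sqrt{\ln(1/\delta)}$. Each side is attained up to a constant, the upper one by a single count and the lower one by $A_T$ with fixed $\eps<1$ and $\delta=\eps^2/T$. Closing the gap for all workloads therefore needs a quantity other than $\gamma_2$. It would also be useful to know which workloads, like cumulative counts, force $\eps\ge\ln d-O(1)$ for every fixed $\eta$.

\end{document}
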